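# THE ORACLE COMPLEXITY OF MINIMIZING CONVEX FUNCTIONALS OVER PROBABILITY SPACES FROM NOISY VALUES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We ask how many noisy evaluations are needed to minimize a convex functional over the probability measures on $[0,1]^d$ to expected accuracy $\varepsilon$. Responses are bounded and unbiased, influence functions are uniformly $\beta$-Hölder, and $L\in[0,\infty]$ bounds the curvature in total variation. For $\beta\le d$ and every $L$, the answer is
$$\varepsilon^{-2-d/\beta}\min\{1+L/\varepsilon,\ \varepsilon^{-d/\beta}\}$$
up to logarithmic factors. In particular, convex Wasserstein-Lipschitz functionals have complexity exponent $2d+2$ in every dimension. For each fixed $L>0$, the formula fails as soon as $\beta>d$. For fixed $0<L<\infty$ and $d<\beta\le 5d/4$, we show that the correct exponent is $3+d/(2\beta-d)$. The main algorithmic tool is a one-query estimator of the influence function that perturbs a measure at all spatial scales at once, using barriers on local moment cones.

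## 1 INTRODUCTION

Consider the problem
$$\min.\quad J(\mu)\qquad\text{s.t.}\quad \mu\in\mathscr P(\mathscr X),\tag{P}$$
where $\mathscr P(\mathscr X)$ is the set of probability measures on $\mathscr X=[0,1]^d$ and $J$ is convex under mixtures. Yu, Henderson, and Pasupathy (2025) propose a Frank-Wolfe method for (P) that uses only values of $J$. They estimate the influence function by projecting finite differences onto a truncated orthonormal basis. With exact values, they prove that the influence function tends to zero at the selected atoms. They leave open the choice of basis, stronger convergence guarantees, and the case in which $J$ is seen only through unbiased estimates.

That last case is the usual one in simulation. We study its basic question: how many simulation runs does the best possible method need to reach a given optimality gap? The answer depends on both the spatial regularity of the influence function and the curvature of $J$.

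### 1.1 Illustrative Examples

After rescaling, each of the following belongs to a class defined in Section 1.2.

**Example 1 (Experimental Design)** For a vector of regressors $f$, a Bayesian D-optimal design minimizes $-\log\det(I+\int ff^\top d\mu)$. The curvature is bounded, and the influence function is as regular as $f$.

**Example 2 (Random Responders)** Responders form a Poisson process with mean measure $k\mu$. One located at $x$ answers a call from $y$ with probability $a(y,x)$. If calls have law $\pi$, the probability of an unanswered call is $\int\exp\{-k\int a(y,x)\,\mu(dx)\}\,\pi(dy)$. One simulation run gives an unbiased binary estimate, and the influence function is as regular as the functions $a(y,\cdot)$.

**Example 3 (Worst-Case Cost)** For a bounded family $\mathcal F$ of 1-Lipschitz costs, $\sup_{f\in\mathcal F}\int f\,d\mu$ is convex and Wasserstein-Lipschitz. It need not be differentiable.

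### 1.2 Preliminaries

Write $\langle f,\mu\rangle=\int f\,d\mu$, $\|\mu-\nu\|=\sup_E|\mu(E)-\nu(E)|$, and $J^*=\inf J$. Distances in $\mathscr X$ use the maximum norm. Positive constants $c,C$ depend only on $d$ and $\beta$ unless stated otherwise.

**Definition 1 (Problem Class)** Let $\mathscr H_\beta$ consist of the functions whose partial derivatives of order at most $\lceil\beta\rceil-1$ are bounded by one, those of top order being Hölder with exponent $\beta-\lceil\beta\rceil+1$ and constant one. The class $\mathscr J(\beta,L)$ consists of the functionals $J:\mathscr P(\mathscr X)\to[-1,1]$ such that for every $\mu$ there is $\phi_\mu\in\mathscr H_\beta$ with
$$0\le J(\nu)-J(\mu)-\langle\phi_\mu,\nu-\mu\rangle\le L\|\nu-\mu\|^2\qquad\text{for all }\nu.\tag{1}$$
When $L=\infty$, the second inequality is omitted.

For finite $L$, the influence function is $h_\mu=\phi_\mu-\langle\phi_\mu,\mu\rangle$. The second inequality in (1) follows from the $L$-smoothness condition $\|h_\mu-h_\nu\|_\infty\le L\|\mu-\nu\|$ of Yu et al. (2024). By Kantorovich-Rubinstein duality and the Hahn-Banach theorem, $\mathscr J(1,\infty)$ is the class of convex $[-1,1]$-valued functionals that are 1-Lipschitz in the Wasserstein distance $W_1$.

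**Definition 2 (Oracle Complexity)** A query at $\mu\in\mathscr P(\mathscr X)$ returns $Y\in[-1,1]$ whose conditional mean, given the past and the query, is $J(\mu)$. Let $N(\varepsilon)$ be the least $n$ for which some randomized adaptive algorithm with $n$ queries outputs $\hat\mu$ satisfying $\mathbb E J(\hat\mu)-J^*\le\varepsilon$, for every $J\in\mathscr J(\beta,L)$ and every such oracle.

## 2 THE MAIN RESULT AND EXISTING METHODS

**Theorem 1 (Oracle Complexity)** Let $D=\varepsilon^{-d/\beta}$. The following hold for all sufficiently small $\varepsilon$.

(a) If $0<\beta\le d$, then uniformly in $L\in[0,\infty]$,
$$c\ \le\ \frac{N(\varepsilon)}{\varepsilon^{-2}D\min\{1+L/\varepsilon,\,D\}}\ \le\ C\log^j(1/\varepsilon),$$
where $j=1$ if $\beta<d$ and $j=5$ if $\beta=d$.

(b) If $d<\beta\le5d/4$ and $0<L<\infty$, then, with constants that also depend on $L$,
$$c\,\big(\varepsilon\log(1/\varepsilon)\big)^{-3-\frac d{2\beta-d}}\ \le\ N(\varepsilon)\ \le\ C\,\varepsilon^{-3-\frac d{2\beta-d}}\log(1/\varepsilon).$$

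Theorem 1 follows from Theorems 2–5 below. With Lipschitz influence functions, it gives exponents $d+2$, $d+3$ and $2d+2$ for linear, smooth convex and general convex functionals, respectively.

The linear exponent $2+d/\beta$ is familiar from noisy global optimization of a Hölder function (Liu et al. 2021; Paquier et al. 2026). For nonlinear objectives on a finite simplex, Ghosh and Lam (2019) use score-function estimators, and Lam and Zhang (2021) use Dirichlet perturbations. To our knowledge, no matching bounds were available for the nonlinear classes in Theorem 1.

A natural approach when $\beta=1$ is to restrict (P) to $D$ grid points and apply a general noisy convex solver. The bounds of Fokkema et al. (2024) and Bakhtiari et al. (2026) have leading term $D^3\varepsilon^{-2}$, which gives exponent $3d+2$. The recent preprint arXiv:2612.49284 reports an improvement on the cubic dependence. However, Rajaraman and Han (2026) prove a lower bound of order $\min\{D^{5/2}\varepsilon^{-2},D^2\varepsilon^{-4}\}$ on the Euclidean ball. Thus no guarantee valid for all $D$-dimensional convex problems can yield the rate $D^2\varepsilon^{-2}$ in Theorem 1. Our method attains it by using the geometry of $\mathscr X$.

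## 3 ESTIMATING THE DERIVATIVE

Fix $\varepsilon\le1/2$, and let $S$ be the least integer with $2^{-S\beta}\le\varepsilon$. Let $\mathscr Q_\ell$ be the partition of $\mathscr X$ into $D_\ell=2^{\ell d}$ dyadic cubes, so that $D_S\asymp D$.

Let $\mathscr G$ be the set of centers of the cubes of level $\lceil S\max(\beta,1)\rceil$. If $q$ is obtained by rounding $\mu$ to $\mathscr G$, then $J(q)-J(\mu)\le\langle\phi_q,q-\mu\rangle\le C\varepsilon$. Hence some $q^*\in\mathscr P(\mathscr G)$ satisfies
$$J(q^*)\le J^*+C\varepsilon.\tag{2}$$
In Sections 3 and 4, all measures and functions live on $\mathscr G$. There we may take $\mu\mapsto\phi_\mu$ to be Borel, since the admissible choices form a compact graph.

Let $V_Q$ be the space of polynomials of degree less than $\beta$ on $Q\cap\mathscr G$, extended by zero. Its dimension is at most a constant $r=r(d,\beta)$. Put $V_\ell=\bigoplus_{Q\in\mathscr Q_\ell}V_Q$ and $V=V_S$. Taylor expansion gives linear maps $T_\ell$ into $V_\ell$ and a constant $A$ such that
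$$\|\phi-T_\ell\phi\|_\infty\le A2^{-\ell\beta},\qquad\phi\in\mathscr H_\beta.\tag{3}$$

### 3.1 Estimation with Particles

Our first estimator is for moderate $L$. It projects a score-function estimator onto a basis that is orthonormal for the current measure.

For $p\in\mathscr P(\mathscr G)$ of full support, let $(u_j)$ be an $L_2(p)$-orthonormal basis of $V$. The kernel $K_p(x,y)=\sum_ju_j(x)u_j(y)$ represents the orthogonal projection $\Pi_p$ onto $V$. For $x\in Q\in\mathscr Q_S$, set $b_p(x)=p(Q)K_p(x,x)$. Working one cube at a time, and using Cauchy-Schwarz for the last bound, we have
$$b_p\ge1,\qquad\langle b_p,p\rangle\le r,\qquad|\Pi_pe|\le\|e\|_\infty\sqrt{b_p}\quad\text{for every function }e.\tag{4}$$

Let $m=2+\lceil L/\varepsilon\rceil$. Draw $X_1,\dots,X_m$ independently from $p$, query their empirical measure $\mu$, and set
$$\hat h(x)=Y\sum_{i=1}^m\big(K_p(x,X_i)-1\big).\tag{5}$$

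**Lemma 1 (Particle Estimator Quality)** Let $L<\infty$ and $a=2(A+1)\varepsilon$. There is a function $f$ with $\max f-\min f\le3$ such that, for all $x\in\mathscr G$ and $q\in\mathscr P(\mathscr G)$,
$$|\mathbb E\hat h-f|\le ab_p,\qquad\mathbb E\hat h(x)^2\le mK_p(x,x),\qquad J(p)-J(q)\le\langle f,p-q\rangle+2\varepsilon.$$

*Proof.* Let $\mu'$ be the empirical measure of $X_2,\dots,X_m$, and define
$$f(x)=m\,\mathbb E\Big[J\big((1-\tfrac1m)\mu'+\tfrac1m\delta_x\big)-J(\mu)\Big].$$
Then $\langle f,p\rangle=0$, and conditioning on each $X_i$ gives $\mathbb E\hat h=\Pi_pf$. By (1),
$$f=m\,\mathbb E[J(\mu')-J(\mu)]+\mathbb Eh_{\mu'}+e,\qquad0\le e\le L/m\le\varepsilon.\tag{6}$$
Thus $f$ has oscillation at most 3 and, by (3), is uniformly within $a/2$ of $V$. The bias bound follows from (4). The second-moment bound holds because $|Y|\le1$ and the summands in (5) are independent and centered.

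Apply (1) at $\mu$ to each of the $m$ leave-one-out empirical measures. Their average is $\mu$, so the linear terms cancel, and $\mathbb E[J(\mu')-J(\mu)]\le L/m^2$. Since $\langle h_{\mu'},q\rangle\le J(q)-J(\mu')$, equation (6) gives
$$\langle f,q\rangle\le(m-1)\,\mathbb E[J(\mu')-J(\mu)]+J(q)-\mathbb EJ(\mu)+\varepsilon\le J(q)-J(p)+2\varepsilon.$$
The last step also uses Jensen's inequality. □

### 3.2 Estimation at All Scales

When $L$ is large or infinite, we need a different source of bias control. A perturbation that is large in total variation changes $J$ little if it nearly preserves polynomial moments on large cubes. We therefore perturb fine scales strongly and coarse scales weakly. The difficulty is to do this while keeping an arbitrary current measure nonnegative.

The construction builds on one-point smoothing (Flaxman et al. 2005) and barrier-shaped perturbations (Abernethy et al. 2012; Saha and Tewari 2011). Its dyadic decomposition is familiar from bounds on transport distances (Weed and Bach 2019).

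**Moment cones.** A signed measure $\nu$ defines $[\nu]\in V^*$ by integration. We write $v\cdot z$ for the pairing of $V$ and $V^*$. For a cube $Q$ of level at most $S$, let $z_Q$ be the restriction of $z\in V^*$ to $V_Q$, and let $\mathscr C_Q=\{[\nu]_Q:\nu\ge0\}$.

This cone is closed, pointed and full-dimensional. It therefore has a logarithmically homogeneous self-concordant barrier $B_Q$ with parameter $\vartheta_Q\le C$ (Nesterov and Nemirovskii 1994). At an interior point $z_Q$, put $\|\zeta\|_Q^2=\nabla^2B_Q(z_Q)[\zeta_Q,\zeta_Q]$. We use the following standard properties.

- **B.1** If $\|\zeta\|_Q\le1$, then $z_Q\pm\zeta_Q\in\mathscr C_Q$.
- **B.2** If $w_Q\in\mathscr C_Q$, then $\|w\|_Q\le-\nabla B_Q(z_Q)\cdot w_Q$.
- **B.3** We have $B_Q(tz_Q)=B_Q(z_Q)-\vartheta_Q\log t$ and $-\nabla B_Q(z_Q)\cdot z_Q=\vartheta_Q$. The squared dual norm of $\nabla B_Q(z_Q)$ is $\vartheta_Q$.

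Choose a coarsest level $\ell_0\in\{0,\dots,S\}$. With all sums over $\ell_0\le\ell\le S$, define
$$\Sigma=\sum_\ell2^{\ell(d-\beta)/2},\qquad\lambda_\ell=\Sigma\,2^{S\beta-\ell(d+\beta)/2},\qquad R(z)=\sum_\ell\lambda_\ell\sum_{Q\in\mathscr Q_\ell}B_Q(z_Q).$$
These weights satisfy
$$\lambda_\ell\ge1,\qquad\sum_\ell\frac{2^{-\ell\beta}}{\lambda_\ell}\le\varepsilon,\qquad\Gamma:=\sum_\ell\lambda_\ell D_\ell=2^{S\beta}\Sigma^2.\tag{7}$$
The function $R$ is a self-concordant barrier for $\mathscr Z=\{[\mu]:\mu\in\mathscr P(\mathscr G)\}$. Fix $z$ in the relative interior of $\mathscr Z$, and let $\|\cdot\|_*$ be the dual norm associated with $\nabla^2R(z)$.

**From moments to measures.** For each $Q\in\mathscr Q_S$, choose a $\|\cdot\|_Q$-orthonormal basis $(e_i)_{i\in I_Q}$ of $V_Q^*$. Together these give coordinates $\zeta=\sum_i\zeta_ie_i$ on $V^*$. By B.1, there are nonnegative measures $\nu_i^\pm$ on $Q$ with moments $z_Q\pm e_i$. Set
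$$p=\sum_{Q\in\mathscr Q_S}\frac1{2|I_Q|}\sum_{i\in I_Q}(\nu_i^++\nu_i^-),\qquad U\zeta=\frac12\sum_i\zeta_i(\nu_i^+-\nu_i^-).$$
Then $p$ is a probability measure, and
$$[p]=z,\qquad[U\zeta]=\zeta,\qquad|U\zeta|\le r\max_{i\in I_Q}|\zeta_i|\;p\quad\text{on }Q.\tag{8}$$

**The estimator.** For $Q\in\mathscr Q_\ell$, let $\omega_Q=\lambda_\ell^2(1+D_\ell\,p(Q))$. Define a matrix $H$ and a probability density $\rho$ by
$$\zeta^\top H\zeta=\sum_\ell\sum_{Q\in\mathscr Q_\ell}\omega_Q\|\zeta\|_Q^2,\qquad\rho(\zeta)\propto e^{-\zeta^\top H\zeta/2}\prod_i(1-4r^2\zeta_i^2)_+^3.$$
On the support of $\rho$, the measure $\nu=p+U\zeta$ lies between $p/2$ and $3p/2$. Denote its mass by $\nu(\mathscr G)$.

Let $s=-\nabla\log\rho$ and $\tau=\mathbb E_\rho\|s\|_*$. Draw $\zeta$ from the density $\rho\|s\|_*/\tau$, query $\nu/\nu(\mathscr G)$, and set
$$g=\nu(\mathscr G)\,Y\,\tau\,\frac{s(\zeta)}{\|s(\zeta)\|_*}-3Ar\varepsilon\,b,\qquad b=-\sum_{Q\in\mathscr Q_S}p(Q)\nabla B_Q(z_Q).\tag{9}$$
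The change of density keeps $g$ bounded, as in measure-valued differentiation (Pflug 1996). The term involving $b$ compensates for truncation to $V$.

**Lemma 2 (Multiscale Estimator Quality)** Always $\|g\|_*^2\le C\Gamma$. Moreover, for every $q\in\mathscr P(\mathscr G)$,
$$J(p)-J(q)\le\mathbb Eg\cdot(z-[q])+C(\varepsilon+\varepsilon'),\qquad\varepsilon':=\min\Big\{\frac1{\lambda_{\ell_0}},\ \frac L{\lambda_{\ell_0}^2D_{\ell_0}}\Big\}.$$

*Proof.* **Step 1: moments of $\rho$.** Let $M_Q$ be the matrix of the form $\|\cdot\|_Q^2$, which has rank at most $r$. The density $\rho$ is even and is a Gaussian density times a log-concave function. Its covariance is therefore at most $H^{-1}$ (Brascamp and Lieb 1976). Since $H\succeq\omega_QM_Q$,
$$\mathbb E_\rho\|\zeta\|_Q^2\le\operatorname{tr}(H^{-1}M_Q)\le r/\omega_Q.\tag{10}$$

As $\rho$ is $C^2$ with compact support, integration by parts gives
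$$\mathbb E_\rho ss^\top=H+\operatorname{diag}\big(\mathbb E_\rho\upsilon(\zeta_i)\big),\qquad\upsilon(t)=\frac{24r^2(1+4r^2t^2)}{(1-4r^2t^2)^2}.$$
Marginals of log-concave functions are log-concave. Hence the density of $\zeta_i$ is $(1-4r^2t^2)_+^3$ times a function that is nonincreasing in $|t|$. Since $\upsilon$ increases in $|t|$, removing that second factor and renormalizing can only increase its mean. Direct integration then gives $\mathbb E_\rho\upsilon(\zeta_i)\le42r^2$.

The finest level ensures $H\succeq I$, so $\mathbb E_\rho ss^\top\preceq43r^2H$. Using $\nabla^2R\succeq\lambda_\ell M_Q$ for $Q\in\mathscr Q_\ell$, we obtain
$$\tau^2\le43r^2\operatorname{tr}\big((\nabla^2R)^{-1}H\big)\le43r^3\sum_\ell\sum_{Q\in\mathscr Q_\ell}\frac{\omega_Q}{\lambda_\ell}=86r^3\Gamma.$$
Also $\|b\|_*\le C$, by B.3 and $\nabla^2R\succeq I$. This proves the first assertion.

**Step 2: a decomposition of the gap.** For a nonzero $\nu\ge0$ with normalization $\mu$, put $\bar J(\nu)=\nu(\mathscr G)J(\mu)$ and
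$$\bar h_\nu=\phi_\mu-\langle\phi_\mu,\mu\rangle+J(\mu)\in3\mathscr H_\beta.$$
By (1), $\bar J(\nu')\ge\langle\bar h_\nu,\nu'\rangle$, with equality at $\nu'=\nu$. Thus $\bar J$ is convex and Lipschitz, with subgradient $\bar h_\nu$. For $\nu=p+U\zeta$ and $w=[q]$, Jensen's inequality gives
$$J(p)-J(q)\le\mathbb E_\rho\langle\bar h_\nu,U(z-w)\rangle+\mathbb E_\rho\langle\bar h_\nu,p-q-U(z-w)\rangle+\mathbb E_\rho\langle\bar h_\nu,U\zeta\rangle.\tag{11}$$
Integration by parts shows that the first term equals $\mathbb E_\rho[\bar J(\nu)s]\cdot(z-w)$.

The signed measure in the second term annihilates $V$. By (8) and B.2, its total absolute mass is at most $2+rb\cdot z+rb\cdot w$. By (3) and B.3, the second term is therefore at most $C\varepsilon-3Ar\varepsilon\,b\cdot(z-w)$.

The first two terms thus total at most $\mathbb Eg\cdot(z-w)+C\varepsilon$. It remains to bound the third.

**Step 3: spatial regularity.** For $v\in V_Q$,
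$$|v\cdot\zeta|\le\|v\|_\infty\,p(Q)\,\|\zeta\|_Q.$$
Indeed, when $\|\zeta\|_Q=1$, B.1 expresses $\zeta_Q$ as half the difference of the moments of two nonnegative measures whose masses sum to $2p(Q)$.

For $Q\in\mathscr Q_{\ell_0}$, let $U_Q\zeta$ be the restriction of $U\zeta$ to $Q$. Decompose any $\psi\in6\mathscr H_\beta$ as
$$\psi=T_{\ell_0}\psi+\sum_{\ell>\ell_0}(T_\ell-T_{\ell-1})\psi+(\psi-T_S\psi).$$
The preceding inequality, (3), and $|U\zeta|\le p/2$ yield
$$|\langle\psi,U_Q\zeta\rangle|\le\|\psi\|_\infty\,p(Q)\|\zeta\|_Q+E_Q,\tag{12}$$
where
$$E_Q=C\varepsilon p(Q)+C\sum_\ell2^{-\ell\beta}\sum_{Q'\in\mathscr Q_\ell,\ Q'\subseteq Q}p(Q')\|\zeta\|_{Q'}.$$
By (7) and (10), $\sum_Q\mathbb E_\rho E_Q\le C\varepsilon$. Taking $\psi=\bar h_\nu$ bounds the third term in (11) by $C(\varepsilon+1/\lambda_{\ell_0})$.

**Step 4: curvature.** Suppose $L<\infty$. Fix $Q\in\mathscr Q_{\ell_0}$ and set
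$$\nu'=\nu-U_Q\zeta,\qquad\psi=\bar h_\nu-\bar h_{\nu'},\qquad\Delta_Q=\langle\psi,\nu-\nu'\rangle.$$
The density $\rho$ factorizes over the cubes of level $\ell_0$. Hence $U_Q\zeta$ is centered and independent of $\nu'$, and the third term in (11) equals $\sum_Q\mathbb E_\rho\Delta_Q$.

Both $\nu$ and $\nu'$ have mass at least $1/2$. For $t\ge0$, (1) gives
$$\langle\bar h_{\nu'},\nu+t\delta_x\rangle\le\bar J(\nu+t\delta_x)\le\langle\bar h_\nu,\nu+t\delta_x\rangle+2Lt^2.$$
Since $\langle\psi,\nu'\rangle\le0$, it follows that $-t\psi(x)\le\Delta_Q+2Lt^2$. Exchanging $\nu$ and $\nu'$ shows that $t\|\psi\|_\infty\le\Delta_Q+2Lt^2$.

Take $t=2p(Q)\|\zeta\|_Q$ and substitute in (12). This gives $\Delta_Q\le\Delta_Q/2+Lt^2+E_Q$. Finally, (10) implies $\mathbb E_\rho t^2\le4rp(Q)/(\lambda_{\ell_0}^2D_{\ell_0})$. Summing over $Q$ completes the proof. □

## 4 THE DERIVATIVE-FREE ALGORITHMS

Both algorithms are shown to have error at most a constant times $\varepsilon$. Rescaling $\varepsilon$ then gives the stated bounds on $N(\varepsilon)$.

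The first uses two devices from linear bandits: exploration by an optimal design (see Bubeck et al. 2012) and an optimistic correction (Bartlett et al. 2008). By Kiefer and Wolfowitz (1960), there is $\pi\in\mathscr P(\mathscr G)$ with $\|v\|_\infty^2\le(\dim V)\langle v^2,\pi\rangle$ for all $v\in V$.

**Algorithm 1 (Particle Descent)** Start with $w_1$ uniform on $\mathscr G$. For $t=1,\dots,n$:

1. Set $p_t=(1-\varepsilon)w_t+\varepsilon\pi$.
2. Obtain $\hat h_t$ from (5) at $p_t$, and set $g_t=\hat h_t-ab_{p_t}$.
3. Set $w_{t+1}\propto w_te^{-\eta g_t}$.

Output $\bar p=n^{-1}\sum_tp_t$.

**Theorem 2 (Complexity of Particle Descent)** For every $\beta>0$ and $L<\infty$,
$$N(\varepsilon)\le C\varepsilon^{-2}D(1+L/\varepsilon)\log(1/\varepsilon).$$

*Proof.* Since $p_t\ge\varepsilon\pi$, we have $|K_{p_t}|\le CD/\varepsilon$. Thus $\eta=c\varepsilon/(mD)$ ensures $\eta|g_t|\le1$, and the exponential-weights inequality gives
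$$\sum_t\langle g_t,w_t-q^*\rangle\le\frac{\log|\mathscr G|}\eta+\eta\sum_t\langle g_t^2,w_t\rangle.$$
Let $\mathbb E_t$ denote expectation given the past. We have $w_t\le2p_t$ and $\int K_{p_t}(x,x)\,p_t(dx)=\dim V\le CD$. Hence Lemma 1 and (4) imply $\mathbb E_t\langle g_t^2,w_t\rangle\le CmD$.

Lemma 1 also gives $f_t-2ab_{p_t}\le\mathbb E_tg_t\le f_t$. Therefore
$$\langle\mathbb E_tg_t,w_t-q^*\rangle\ge\langle f_t,p_t-q^*\rangle-3\varepsilon-4ar\ge J(p_t)-J(q^*)-C\varepsilon.$$
By convexity and (2),
$$\mathbb EJ(\bar p)-J^*\le C\varepsilon+\frac{CmD\log(1/\varepsilon)}{\varepsilon n}.$$
Take $n=\lceil mD\varepsilon^{-2}\log(1/\varepsilon)\rceil$. □

**Algorithm 2 (Multiscale Moment Descent)** For $t=1,\dots,n$:

1. Let $z_t$ minimize $R(z)+\eta\sum_{j<t}g_j\cdot z$ over $\mathscr Z$.
2. Construct the measure $p_t$ and the map $U$ in (8) at $z_t$.
3. Make one query and obtain $g_t$ from (9).

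Output $\bar p=n^{-1}\sum_tp_t$.

**Theorem 3 (Complexity of Multiscale Descent)** For every $L\in[0,\infty]$,
$$N(\varepsilon)\le C\begin{cases}\varepsilon^{-2-2d/\beta}\log(1/\varepsilon),&\beta<d,\\ \varepsilon^{-4}\log^5(1/\varepsilon),&\beta=d,\\ \varepsilon^{-4}\log(1/\varepsilon),&\beta>d.\end{cases}$$
If $\beta>d$ and $L<\infty$, then also $N(\varepsilon)\le C_L\,\varepsilon^{-3-d/(2\beta-d)}\log(1/\varepsilon)$.

*Proof.* We use the following bound of Abernethy et al. (2012). If $R$ is a self-concordant barrier and $\eta\|g_t\|_*\le1/4$ for every $t$, with the norm taken at $z_t$, then for every relative interior point $w$,
$$\sum_tg_t\cdot(z_t-w)\le\frac{R(w)-R(z_1)}\eta+2\eta\sum_t\|g_t\|_*^2.$$
Restriction to the affine hull of $\mathscr Z$ only decreases dual norms. By Lemma 2, the choice $\eta=c\varepsilon/\Gamma$ is admissible.

Take $q=(1-\varepsilon)q^*+\varepsilon p_1$ and $w=[q]$. By B.2, each barrier is nonincreasing along directions in its cone. Hence B.3 gives
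$$R(w)\le R(\varepsilon z_1)\le R(z_1)+C\Gamma\log(1/\varepsilon).$$
Lemma 2, convexity and (2) now yield
$$\mathbb EJ(\bar p)-J^*\le C(\varepsilon+\varepsilon')+\frac{C\Gamma^2\log(1/\varepsilon)}{\varepsilon n}.$$
Take $n=\lceil\Gamma^2\varepsilon^{-2}\log(1/\varepsilon)\rceil$.

With $\ell_0=0$, we have $\varepsilon'\le\varepsilon$. By (7), $\Gamma$ has order $D$, $D\log^2(1/\varepsilon)$ and $1/\varepsilon$ in the three respective cases.

For the last assertion, take $\ell_0=\lfloor S\beta/(2\beta-d)\rfloor$. Then $\Sigma\asymp2^{\ell_0(d-\beta)/2}$ and $\lambda_{\ell_0}\asymp2^{(S-\ell_0)\beta}$. Consequently
$$\varepsilon'\le CL\varepsilon^22^{\ell_0(2\beta-d)}\le CL\varepsilon,\qquad\Gamma^2\asymp\varepsilon^{-1-d/(2\beta-d)}.\qquad\square$$

## 5 LOWER BOUNDS

Throughout this section, the oracle returns $Y\in\{-1,1\}$ with mean $J(\mu)$. We average over a prior on $J$, so it suffices to consider deterministic algorithms.

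Fix a smooth bump function supported inside the open unit cube, with range either $[0,1]$ or $[-1,1]$. Place rescaled copies $\chi_1,\dots,\chi_M$ in disjoint cubes of side $\lceil M^{1/d}\rceil^{-1}$, and put $z(\mu)=(\langle\chi_i,\mu\rangle)_i$. The image of this map is, respectively, the nonnegative part of the unit $\ell_1$ ball or the whole ball.

**Lemma 3 (Embedding)** There is $c_0\in(0,1/2]$ with the following property. Suppose that $F$ is convex and differentiable on this image, and satisfies there
$$|F|\le\tfrac12,\qquad\|\nabla F\|_\infty\le c_0M^{-\beta/d},\qquad\|\nabla F(z)-\nabla F(z')\|_\infty\le\Lambda\|z-z'\|_1.$$
Then $J(\mu)=F(z(\mu))$ belongs to $\mathscr J(\beta,2\Lambda)$.

*Proof.* Take $\phi_\mu=\sum_i\partial_iF(z(\mu))\chi_i$. The supports are disjoint, so its Hölder norm is at most $CM^{\beta/d}\|\nabla F\|_\infty$. The remainder in (1) lies between zero and $\frac\Lambda2\|z(\nu)-z(\mu)\|_1^2\le2\Lambda\|\nu-\mu\|^2$. □

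### 5.1 Many Simultaneous Searches

The first construction is a rescaled instance of Example 2 in which the call locations are unknown.

**Theorem 4 (Search Bound)** For all $\beta>0$ and $L\in[0,\infty]$, and all $\varepsilon\le c$,
$$N(\varepsilon)\ge c\,\varepsilon^{-2}D\min\{1+L/\varepsilon,D\}.$$

*Proof.* Set $\gamma=4\varepsilon$ and
$$M_0=\lfloor(c_0/\gamma)^{d/\beta}\rfloor,\qquad k=\max\Big\{1,\Big\lfloor\min\Big(\frac L{2\gamma},\frac{M_0}{200}\Big)\Big\rfloor\Big\},\qquad K=\lfloor M_0/k\rfloor\ge200.$$
Use $M=kK$ nonnegative bumps, arranged in $k$ blocks of size $K$. For $\theta$ uniform on $\{1,\dots,K\}^k$, let
$$F_\theta(z)=-\frac\gamma k\sum_{j=1}^k\sigma(kz_{j,\theta_j}),\qquad\sigma(t)=1-e^{-t}.$$
Lemma 3 applies with $\Lambda=\gamma k$. If $L<2\gamma$, then $k=1$ and we instead take $\sigma(t)=t$, so that $\Lambda=0$. In both cases $0\le\sigma(t)\le\min(1,t)$ on the relevant range, and $\min F_\theta\le-(1-e^{-1})\gamma$.

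Suppose $n\le k^2K/(2000\gamma^2)$. Call block $j$ *light* if the sum of its coordinates over all queries is at most $20n/k$, and their sum in the output $\hat z$ is at most $20/k$. At most $k/10$ blocks fail to be light. Put $G_j=\min(1,k\hat z_{j,\theta_j})$ for a light block and $G_j=0$ otherwise. Then
$$-F_\theta(\hat z)\le\gamma\Big(0.1+\frac1k\sum_jG_j\Big).$$

Fix $j$ and the other coordinates of $\theta$. Stop the algorithm just before block $j$ would exceed its query allowance, setting $G_j=0$ in that event. This does not change $G_j$. Let $\mathbb P_\theta$ be the law of the stopped run, and let $\mathbb P_0$ be its law when the $j$-th summand of $F_\theta$ is removed.

The law $\mathbb P_0$ does not depend on $\theta_j$. The average of $\mathbb E_0G_j$ over $\theta_j$ is therefore at most $20/K\le0.1$.

Two $\pm1$ laws with means $x,y\in[-\frac12,\frac12]$ have relative entropy at most $\frac43(x-y)^2$. The chain rule and $\sigma(t)^2\le t$ give
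$$\frac1K\sum_{\theta_j}\mathrm{KL}(\mathbb P_0\|\mathbb P_\theta)\le\frac43\cdot\frac{\gamma^2}{kK}\cdot\frac{20n}k<0.02.$$
By Pinsker's inequality, $\mathbb EG_j\le0.2$. The expected optimality gap is thus at least $(1-e^{-1}-0.3)\gamma>\varepsilon$. Finally, $k^2K\asymp D\min\{1+L/\varepsilon,D\}$. □

### 5.2 Hidden Curvature

When $\beta>d$, a harder instance lives at an intermediate spatial scale. We use the idea of Rajaraman and Han (2026) of hiding a weak signal in a narrow random tube. Loginov et al. (2026) give smooth Euclidean versions.

Those results control the Euclidean norm of the gradient, whereas Lemma 3 needs every coordinate to be small. We enforce this by an infimal convolution. Doing so lets a query reach the tube after a few of its coordinates are changed, so a separate information bound is needed.

**Theorem 5 (Curvature Bound)** Let $\beta>d$ and fix $L\in(0,\infty]$. Put $\alpha=1/4$ if $L=\infty$, and $\alpha=\min\{1/4,\beta/d-1\}$ otherwise. For all sufficiently small $\varepsilon$,
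$$N(\varepsilon)\ge c_L\big(\varepsilon\log(1/\varepsilon)\big)^{-2-\frac{2(1+\alpha)}{\beta/d+\alpha}}.$$

*Proof.* Unmarked norms in this proof are Euclidean. Let $M$ be large and even, and set
$$\kappa=\log M,\qquad\delta=M^{-\alpha},\qquad\gamma=\min(c_0,L/2)\,M^{-\beta/d}.$$
We show that any algorithm with
$$n\le10^{-4}M^2/(\gamma^2\delta^4)\tag{13}$$
has expected gap greater than $\gamma\delta/(2\kappa)$.

**Step 1: the instances.** Let $W\in\mathbb R^{(M/2)\times M}$ and $u\in\mathbb R^M$ have independent standard normal entries. Write $\bar W=W/\sqrt M$ and $\bar u=u/\sqrt M$. The event $\mathcal E=\{\|\bar W\|_{\rm op}\le2,\ \|\bar u\|\le2\}$ has probability at least $1-e^{-cM}$.

Let $\varphi$ be the Huber function with $\varphi(0)=0$ and $\varphi'(t)=\kappa\operatorname{sign}(t)\min(|t|/\delta,M^{-1/2})$. Define
$$f(y)=\max\{\|\bar Wy\|-\delta,\ \delta\,\bar u\cdot y,\ \|y\|-2\},$$
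$$G(x)=\min_y\Big\{f(y)+\sum_i\varphi(x_i-y_i)\Big\},\qquad F(z)=\frac\gamma\kappa\,G(\sqrt Mz).$$
The function $G$ is convex with $(\kappa/\delta)$-Lipschitz gradient. Every minimizer $y$ in its definition satisfies
$$\nabla G(x)=(\varphi'(x_i-y_i))_i\in\partial f(y).\tag{14}$$

If $x=\sqrt Mz$ and $\|z\|_1\le1$, then $-\delta\le G(x)\le\kappa$, the upper bound coming from $y=0$. Thus $|F|\le\gamma$ and $\|\nabla F\|_\infty\le\gamma$. Lemma 3 applies with signed bumps and $\Lambda=\gamma M/\delta\le L/2$.

Every minimizer also satisfies $\|y\|\le\kappa+2\le2\kappa$. Consequently $F(z)$ is $2\gamma/\sqrt M$-Lipschitz in the entries of $W$, and $2\gamma\delta/\sqrt M$-Lipschitz in $u$.

**Step 2: witnesses.** A *candidate* for $x$ is a vector $x-v$ of norm at most 4, where $v\in(\delta/\sqrt M)\mathbb Z^M$ has at most $4M/\kappa^2$ nonzero entries. A candidate is a *witness* if $\|\bar W(x-v)\|\le9\delta$.

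On $\mathcal E$, any minimizer $y$ with $f(y)\le2\delta\|y\|$ lies within $\delta$ of a witness. To see this, note that the hypothesis forces $\|y\|\le3$ and $\|\bar Wy\|\le7\delta$. Since $f$ is 2-Lipschitz, (14) allows at most $4M/\kappa^2$ indices with $|x_i-y_i|\ge\delta/\sqrt M$. Rounding $x-y$ toward zero on the lattice gives the required $v$.

Let $z_1,\dots,z_n$ be the images of the queries, let $z_{n+1}$ be that of the output, and put $x_t=\sqrt Mz_t$. Build increasing subspaces, starting from $\{0\}$, as follows. At time $t$, while $x_t$ has a witness farther than $\kappa\delta$ from the current subspace, adjoin the lexicographically first such witness.

Let $P_t$ be the resulting orthogonal projection, and put $P_0=0$, $P=P_{n+1}$ and $k=\operatorname{tr}P$. The projection $P_t$ depends only on $W$ and $Y_1,\dots,Y_{t-1}$. On $\mathcal E$, every minimizer $y$ at $x_t$ satisfies
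$$f(y)\le2\delta\|y\|\quad\Longrightarrow\quad\|(I-P_t)y\|\le2\kappa\delta.\tag{15}$$

**Step 3: the subspace is small.** First regard $x_1,\dots,x_{n+1}$ as fixed. Since $n$ is polynomial in $M$, their candidates number at most $(n+1)(1+M^2)^{4M/\kappa^2}\le e^M$.

Suppose a fixed vector $y$ is farther than $\kappa\delta$ from the span of some other fixed vectors. Conditionally on their images under $W$, the vector $\bar Wy$ is Gaussian with covariance at least $\kappa^2\delta^2I/M$. Multiplying its maximal density by the volume of a ball shows that the conditional probability of $\|\bar Wy\|\le9\delta$ is at most $(162e/\kappa^2)^{M/4}\le e^{-2M}$.

A union bound over sequences of candidates gives $\mathbb P(k\ge j)\le e^{-Mj}$. Hence $\mathbb Ee^{Mk/2}\le2$ when the responses $\mathbf Y$ are drawn independently of $W$. The variational inequality for relative entropy now gives, under the true law,
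$$\tfrac M2\,\mathbb Ek\le I(W;\mathbf Y)+\log2,$$
where $I(\cdot\,;\cdot)$ denotes mutual information.

The likelihood of the responses is $\mathcal L=\prod_t(1+Y_tF(z_t))/2$. The Gaussian logarithmic Sobolev inequality (Gross 1975) states that $\operatorname{Ent}(\mathcal L)\le\frac12\mathbb E[\|\nabla\mathcal L\|^2/\mathcal L]$. Apply it in $W$ with $u$ fixed, and sum over response sequences. Since $W$ and $u$ are independent and the score increments are martingale differences,
$$I(W;\mathbf Y)\le I(W;\mathbf Y\mid u)\le\frac12\sum_t\mathbb E\frac{\|\nabla_WF(z_t)\|^2}{1-F(z_t)^2}\le\frac{3n\gamma^2}M.$$
By (13) and $\delta^{-4}\le M$, we conclude that $\mathbb Ek\le6\cdot10^{-4}M+1$.

**Step 4: the subspace misses most of $u$.** Let
$$\sigma_t=\nabla_u\log(1+Y_tF(z_t)),\qquad Z=\sum_{t\le n}(I-P_t)\sigma_t.$$
These derivatives exist almost everywhere.

Fix a minimizer $y$ at $x_t$, and use it as a trial point after perturbing $u$. This bounds the derivative of $F(z_t)$ in any direction $\xi$ by $\gamma\delta(\xi\cdot y)_+/(\kappa\sqrt M)$, and by zero if the middle branch of $f$ is inactive at $y$. Hence
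$$\nabla_uF(z_t)=\theta\,\frac{\gamma\delta}{\kappa\sqrt M}\,y$$
for some $\theta\in[0,1]$, and this gradient vanishes unless $f(y)=\delta\bar u\cdot y$.

By (15), $\|(I-P_t)\nabla_uF(z_t)\|\le2\gamma\delta^2/\sqrt M$ on $\mathcal E$. Off $\mathcal E$, use Step 1 and $\mathbb P(\mathcal E^c)\le\delta^2$. Orthogonality of martingale differences gives
$$\mathbb E\|Z\|^2\le11n\gamma^2\delta^4/M\le11\cdot10^{-4}M.$$

Now fix $W$ and $Y_1,\dots,Y_{t-1}$, so that $\Delta_t=P_t-P_{t-1}$ is fixed. Integrate by parts in the Gaussian variable $u$, weighted by the likelihood of these responses. After averaging, this gives
$$\mathbb E\,u^\top\Delta_tu=\mathbb E\operatorname{tr}\Delta_t+\mathbb E\,u^\top\Delta_t\sum_{j<t}\sigma_j.$$
Sum over $t\le n+1$ and use $P-P_j=P(I-P_j)$ to obtain $\mathbb E\|Pu\|^2=\mathbb Ek+\mathbb E[Pu\cdot Z]$. Therefore, for large $M$,
$$\mathbb E\|Pu\|^2\le2\mathbb Ek+\mathbb E\|Z\|^2\le M/400.$$

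**Step 5: the optimality gap.** Suppose $\mathcal E$ holds and $G(x_{n+1})<0$. Then a minimizer $y$ at $x_{n+1}$ has $f(y)<0$ and $\|y\|\le2$. By (15),
$$G(x_{n+1})\ge\delta\,\bar u\cdot y\ge-\delta\,(2\|P\bar u\|+4\kappa\delta).$$
Since always $G\ge-\delta$, it follows that $\mathbb EG(x_{n+1})\ge-(0.1+o(1))\delta$.

On the other hand, let $x$ be the unit vector opposite to the projection of $u$ onto $\ker W$. It is feasible because $\|x\|_1\le\sqrt M$, and
$$\mathbb EG(x)\le\mathbb Ef(x)=-(2^{-1/2}+o(1))\delta.$$
The expected gap in $F$ therefore exceeds $\gamma\delta/(2\kappa)$.

Choose the largest even $M$ with $\gamma\delta/(2\kappa)\ge\varepsilon$. Then $M^{\beta/d+\alpha}\asymp1/(\varepsilon\log(1/\varepsilon))$, and (13) gives the result. □

For $\alpha=\beta/d-1$, the exponent in Theorem 5 is $3+d/(2\beta-d)$. This matches Theorem 3 and completes the proof of Theorem 1. For every $\beta>d$, the exponent in Theorem 5 strictly exceeds $2+2d/\beta$. The restriction $\beta\le d$ in Theorem 1(a) is therefore necessary for every fixed $L>0$.

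## 6 CONCLUDING REMARKS

For $\beta\le d$, and up to logarithms, minimizing a convex functional over measures costs a factor $\min\{1+L/\varepsilon,D\}$ more than minimizing a Hölder function over points. In the hardest instances, this factor counts the locations that must be found. The outputs of both algorithms can also be stored compactly. Carathéodory's theorem replaces $\bar p$ by a measure with $O(D)$ atoms and the same moments on $V$, which increases $J$ by at most $2A\varepsilon$.

Two ranges remain unresolved: $\beta>5d/4$ with $0<L<\infty$, and $\beta>d$ with $L=\infty$. In both, our lower exponent is $2+10d/(4\beta+d)$. Our upper exponents are $3+d/(2\beta-d)$ and $4$, respectively. We have also counted only oracle calls and have assumed that $\beta$ and $L$ are known. Adapting to these parameters and implementing the perturbation in (9) cheaply are natural next steps.
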